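# Optimal Parameters for the First-Column Preconditioned Gauss–Seidel Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eliminating the first column of an $M$-matrix with weights $\alpha_i\in[0,1]$ improves the AOR method, but the best choice of unrestricted weights has remained open. We give a formula for the weights in terms of the Perron vector. Consider a nonsingular $M$-matrix of large order $n$, with unit diagonal and with negative off-diagonal entries within a fixed factor of one another. For most numberings of the unknowns, the formula brings the Gauss–Seidel spectral radius down to at most $1-1/(1+\ln n)$, however close the matrix is to being singular. For every nonsingular $H$-matrix with no zero in its first row or column, complex weights make the spectral radius arbitrarily small. For nonsingular matrices near almost any singular $M$-matrix, positive weights make it zero. In general, however, the best weights are hard to find. For strictly diagonally dominant $M$-matrices, deciding whether real weights attain zero is $\exists\mathbb R$-complete, and distinguishing an optimum of $0$ from one of at least $1-n^{-1/3}$ is NP-hard.

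## 1.  Introduction

Linear systems with $M$- and $H$-matrices arise from Markov chains, diffusion equations and complementarity problems, and relaxation is a classical way to solve them. Write such a system as

$$Ax=b,\qquad A=I-W\in\mathbb R^{n\times n},\qquad w_{ii}=0,\qquad n\ge3. \tag{1.1}$$

Milaszewicz [3] showed that eliminating a column can improve the Jacobi and Gauss–Seidel methods. Hadjidimos, Noutsos and Tzoumas [4] attached a weight to each row, which gives the preconditioner

$$P(\alpha)=I+se_1^T,\qquad s_1=0,\qquad s_i=-\alpha_ia_{i1}\quad(2\le i\le n). \tag{1.2}$$

Split $P(\alpha)A=\widetilde D-\widetilde L-\widetilde U$ into its diagonal, strictly lower and strictly upper parts. The AOR method [2] then has the iteration matrix

$$T_{\gamma,\omega}(\alpha)=I-\omega(\widetilde D-\gamma\widetilde L)^{-1}P(\alpha)A. \tag{1.3}$$

We write $T(\alpha)=T_{1,1}(\alpha)$ for the Gauss–Seidel case.

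Liu and Chen [1] proved, for irreducible $Z$-matrices under mild conditions, that weights in $(0,1)$ improve a convergent AOR iteration and worsen a divergent one. For $H$-matrices they proved convergence for weights up to certain bounds $\alpha_i'>1$. The gain can be very small: their largest Gauss–Seidel test needs 755 sweeps instead of 758. They left the selection of optimal weights as an open problem.

Later comparison theorems cover much more general sparsity patterns [5, 6]. For a different pattern, Kohno et al. [7] observed large numerical gains with weights above one. We know of no earlier determination of what unrestricted weights can achieve in (1.2). We prove three results on this question.

**An explicit choice.** Let $A$ be an irreducible $M$-matrix with no zero in its first column, and let $Wv=(1-\epsilon)v$ with $v>0$. Put

$$\alpha_i^*=\frac{w_{i1}v_1+\sum_{j>i}w_{ij}v_j}{w_{i1}\bigl(v_1-\sum_{j>i}w_{1j}v_j\bigr)}\ \ge 1. \tag{1.4}$$

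Suppose that $\epsilon>0$, that the off-diagonal entries of $W$ are positive and within a fixed factor of one another, and that $n$ is large. For most numberings of the unknowns, these weights halve the error in $O(\ln n\cdot\ln(2/\epsilon))$ sweeps. Weights in $[0,1]$ with $0\le\gamma\le\omega\le1$ need $\Omega(1/\epsilon)$ sweeps (Theorem 3.3).

**The optimal value.** For every nonsingular $H$-matrix with no zero in its first row or column, the infimum of $\rho(T(\alpha))$ over complex weights is zero (Theorem 4.1). For nonsingular matrices near almost any singular $M$-matrix, zero is attained by positive weights, which tend to (1.4) in the singular limit (Theorem 4.3). Real weights do not always suffice (Example 6.2).

**Intractability.** If the first row may contain zeros, deciding whether real weights attain spectral radius zero is as hard as solving arbitrary real polynomial equations. Even a crude approximation of the optimum is NP-hard (Theorem 5.2).

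Several ideas come from elsewhere. Matching a splitting to a test vector, as in (1.4), is familiar from modified incomplete factorization [8]. A single slow mode can also be removed by a separate rank-one correction [9]; Theorem 3.3 shows that (1.2) can do this by itself. Theorem 4.1 adapts arguments of Fisher and Fuller [10] and Friedland [11]. Linearizing at an identically vanishing determinant is Wang's method for pole placement [12, 13]. General static pole placement is known to be NP-hard [14].

Section 2 derives the characteristic polynomial of the iteration. Sections 3, 4 and 5 prove the three results in turn, and Section 6 gives two exact examples. All results assume exact arithmetic.

## 2. Preliminaries

A $Z$-matrix has nonpositive off-diagonal entries. If $W\ge0$, then $I-W$ is a nonsingular $M$-matrix when $\rho(W)<1$, and a singular one when $\rho(W)=1$. We call $I-W$ a nonsingular $H$-matrix if $\rho(|W|)<1$. All its principal minors are then nonzero.

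The vector of ones is $\mathbf 1$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. Throughout,

$$u_j=w_{1j},\qquad t=1-\zeta,\qquad \chi(\zeta)=\det(\widetilde D-\widetilde L-\zeta\widetilde U).$$

A positive diagonal similarity of $A$ changes $T_{\gamma,\omega}(\alpha)$ by the same similarity. If the first column has no zero, choosing $\alpha$ is equivalent to choosing $s$. For auxiliary matrices with zeros there, we take $s$ as the parameter.

Let $B$ be $A$ without its first row and column, and let $\widehat A$ be the Schur complement of $a_{11}$. Both are indexed by $2,\dots,n$. Define

$$E_{ij}=\begin{cases}u_j,&j\le i,\\0,&j>i,\end{cases}\qquad M=\operatorname{tril}(B)-\operatorname{diag}(s_2,\dots,s_n)E,$$

where $\operatorname{tril}$ includes the diagonal. The following lemma needs only $a_{11}=1$, with $w_{ij}=-a_{ij}$ for $i\neq j$.

**Lemma 2.1.** *The polynomial $\chi$ is the determinant of the homogeneous system*

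$$x_1=\zeta\sum_{j\ge2}u_jx_j,\qquad a_{ii}x_i=\sum_{j<i}w_{ij}x_j+\zeta\sum_{j>i}w_{ij}x_j+ts_i\sum_{j=2}^iu_jx_j\quad(i\ge2). \tag{2.1}$$

*Consequently*

$$\chi(\zeta)=\det(\zeta\widehat A+tM),\qquad \chi(1)=\det A. \tag{2.2}$$

*The matrix $T$ is defined if and only if $\chi(0)\ne0$, and then $\det(I-\zeta T)=\chi(\zeta)/\chi(0)$. For nonsingular $A$, the matrix $T$ is defined and nilpotent if and only if $\chi$ is constant.*

*Proof.* Subtracting $s_i$ times the first row of $\widetilde D-\widetilde L-\zeta\widetilde U$ from row $i$ gives (2.1). Eliminating $x_1$ gives (2.2). The rest follows from $T=(\widetilde D-\widetilde L)^{-1}\widetilde U$. □

**Lemma 2.2** (Hoeffding [15]). *Let $X$ be the sum of $k$ numbers drawn without replacement from a list of numbers in $[0,h]$. Then $|X-\mathbb EX|\ge\lambda h\sqrt k$ has probability at most $2e^{-2\lambda^2}$.*

## 3. Convergence Theorems for $M$-Matrices

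In this section $W$ has positive off-diagonal entries and $\rho(W)=1-\epsilon<1$. After a diagonal similarity we may take $v=\mathbf 1$. Put

$$\sigma_{ij}=\epsilon+\sum_{k=2}^jw_{ik},\qquad \sigma_j=\sigma_{1j},\qquad r_{ij}=\frac{\sigma_{ij}}{\sigma_j}-1.$$

Then $\sigma_1=\epsilon$, $\sigma_n=1$ and $r_{i1}=0$. Formula (1.4) becomes $s_i=(1-\sigma_{ii})/\sigma_i$. The diagonal entries $1-s_iu_i$ are positive, so $T(\alpha^*)$ is defined.

Define matrices $Z$ and $V$, indexed by $2,\dots,n$, by

$$z_{ij}=\sigma_j(r_{ij}-r_{i,j-1})=w_{ij}-u_j(1+r_{i,j-1}),\qquad V_{ij}=\begin{cases}u_j/\sigma_{j-1},&j>i,\\0,&j\le i.\end{cases} \tag{3.1}$$

For any matrix $X$, write $X_L=\operatorname{tril}(X)$, $X_U=X-X_L$ and $X_\zeta=X_L+\zeta X_U$.

We describe an error vector $x$ by its deviations from its running averages:

$$\bar x_j=\frac1{\sigma_j}\sum_{k=2}^ju_kx_k,\qquad g_j=x_j-\bar x_j\quad(j\ge2).$$

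Since $\bar x_1=0$ and $\bar x_j-\bar x_{j-1}=u_jg_j/\sigma_{j-1}$, the vector $g$ determines $x_2,\dots,x_n$.

**Lemma 3.1.** *If $x'=T(\alpha^*)x$, then*

$$g'=Z_Lg'+(Z_U+V)g,\qquad \|(Z_U+V)g\|\le2\|x\|. \tag{3.2}$$

*Proof.* The first step of the sweep gives $x_1'=\bar x_n$. Step $i$ gives

$$x_i'=\sum_{j<i}w_{ij}x_j'+\sum_{j>i}w_{ij}x_j+(1-\sigma_{ii})(\bar x_i'-\bar x_i).$$

Hence

$$g_i'=\Bigl[\sum_{j=2}^iw_{ij}x_j'-\sigma_{ii}\bar x_i'\Bigr]+\Bigl[w_{i1}\bar x_n+\sum_{j>i}w_{ij}x_j-(1-\sigma_{ii})\bar x_i\Bigr].$$

The second bracket has modulus at most $2\|x\|$. Both sums telescope, because

$$w_{ij}x_j=z_{ij}g_j+\sigma_{ij}\bar x_j-\sigma_{i,j-1}\bar x_{j-1}.$$

The first bracket becomes $(Z_Lg')_i$. As $\sigma_{in}+w_{i1}=1$, the second becomes $(Z_Ug)_i+\bar x_n-\bar x_i=((Z_U+V)g)_i$. □

The matrix $V$ is nilpotent. The matrix $Z$ need not be small, but a random numbering makes its partial row sums small. Below, $C$ and $c$ denote positive constants that depend only on $K$, and on $\beta$ where it occurs.

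**Lemma 3.2.** *Let the original off-diagonal entries of $W$ be within a factor $K$ of one another. Then so are the entries of $v$, and after the similarity the off-diagonal entries are within a factor $K^3$. If the unknowns $2,\dots,n$ are numbered uniformly at random, then with probability at least $1-1/n$,*

$$\eta_j:=\max_i|r_{ij}|\le C\min\Bigl\{1,\sqrt{\frac{\ln n}{j+n\epsilon}}\Bigr\}\qquad\text{for all }j. \tag{3.3}$$

*Proof.* If $v_i\ge v_j$, then

$$\frac{v_i}{v_j}=\frac{(Wv)_i}{(Wv)_j}\le K\,\frac{\sum_{k\ne i}v_k}{\sum_{k\ne j}v_k}\le K.$$

This proves the first two claims. After the similarity, the off-diagonal entries are comparable to $(1-\epsilon)/n$. Thus $\sigma_j$ is comparable to $\epsilon+(j-1)/n$, and $\eta_j\le C$.

For each fixed row, $\sigma_{ij}-\epsilon$ is a sum of $j-1$ entries drawn without replacement. Its mean differs from that of the first row by at most $C(j-1)/n^2$. Lemma 2.2 with $\lambda^2=2\ln n$ and a union bound give $|\sigma_{ij}-\sigma_j|\le C\sqrt{(j-1)\ln n}/n$ for all $i,j$. Dividing by $\sigma_j$ proves (3.3). □

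**Theorem 3.3.** *Fix $K\ge1$ and let $n$ be sufficiently large in terms of $K$. Let $A=I-W$, where the off-diagonal entries of $W$ are positive and within a factor $K$ of one another, and $\rho(W)=1-\epsilon<1$.*

*(a) For at least a fraction $1-1/n$ of the numberings of the unknowns $2,\dots,n$,*

$$\|T(\alpha^*)^k\|\le C\epsilon^{-2}\Bigl(1+\frac1{\ln n}\Bigr)^{-k}\qquad(k\ge0). \tag{3.4}$$

*In particular, $\rho(T(\alpha^*))\le1-1/(1+\ln n)$, whatever the value of $\epsilon$.*

*(b) If $\epsilon\ge n^{-\beta}$ for a fixed $\beta\in(0,1)$, and $n$ is also large in terms of $\beta$, then $1/\ln n$ in (3.4) can be replaced by a positive constant $\delta(K,\beta)$.*

*(c) For every numbering, all $\alpha_i\in[0,1]$ and $0\le\gamma\le\omega\le1$, we have $\rho(T_{\gamma,\omega}(\alpha))\ge1-C\epsilon$.*

*Proof.* We may take $v=\mathbf 1$, since the similarity changes norms by at most a factor $K$. Assume (3.3) and put $\theta=K^{-3}$.

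For (b), let $\delta=\min\{\theta/2,(1-\beta)/4\}$. For (a), let $\delta=1/\ln n$ and assume $\epsilon<n^{-1/2}$, because (b) covers larger $\epsilon$. We shall bound the inverse of

$$G(\zeta)=I-Z_\zeta-\zeta V\qquad\text{on }|\zeta|\le1+\delta.$$

All $o(1)$ terms refer to $n\to\infty$ and are uniform in $A$ and $\zeta$.

For a vector $y$, put $\psi_j=\sigma_jy_j$. Summation by parts gives

$$\sum_{j=2}^kz_{ij}y_j=r_{ik}\psi_k+\sum_{j=2}^kr_{i,j-1}(\psi_{j-1}-\psi_j). \tag{3.5}$$

Here $\psi_1$ is irrelevant because $r_{i1}=0$. Also, (3.3) implies

$$\max_j\eta_j\sigma_j+\sum_ju_j\eta_{j-1}\le C\sqrt{\ln n/n}. \tag{3.6}$$

*Step 1: $\|(I-Z_\zeta)^{-1}\|\le C$.* Let $J=\mathbf 1u^T$, and let $W'$ be $W$ without its first row and column. By (3.1) and (3.6), $\|Z-W'+J\|=o(1)$.

By (3.5) with $y=\mathbf 1$, all partial row sums of $Z$ are $o(1)$. Column $j$ of $J_\zeta$ is $u_j(\mathbf 1-t\mathbf 1_{<j})$, where $\mathbf 1_{<j}$ is the indicator of the indices below $j$. Since $\sum u_j\le1$, it follows that $\|Z_\zeta J_\zeta\|=o(1)$. Therefore

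$$(I-Z_\zeta)\bigl(I-(1-\theta)J_\zeta\bigr)=I-(W'-\theta J)_\zeta+o(1).$$

The matrix $W'-\theta J$ is nonnegative off the diagonal, and its diagonal is $O(1/n)$. Its norm is thus at most $1-\theta+o(1)$. Hence $\|(W'-\theta J)_\zeta\|\le1-\theta/2+o(1)$, and the Neumann series proves the claim.

*Step 2: $\|Z_\zeta V(I-\zeta V)^{-1}\|=o(1)$.* Let $\|f\|\le1$ and $g=(I-\zeta V)^{-1}f$. Put $y_j=\sum_{k>j}u_kg_k/\sigma_{k-1}$ for $1\le j\le n$. On the indices $2,\dots,n$ we have $y=Vg$ and $g=f+\zeta y$. With $\nu_j=u_j/\sigma_j\in(0,1)$, this gives

$$\psi_n=0,\qquad\psi_{j-1}=(1-t\nu_j)\psi_j+u_jf_j,$$

and so

$$\psi_j=\sum_{k>j}u_kf_k\prod_{j<l<k}(1-t\nu_l). \tag{3.7}$$

Entry $i$ of $Z_\zeta y$ is $t$ times (3.5) with $k=i$, plus $\zeta$ times (3.5) with $k=n$. By (3.6),

$$\|Z_\zeta y\|\le o(1)+C\max_j\eta_j|t\psi_j|+C\sum_j\eta_{j-1}\nu_j|t\psi_j|. \tag{3.8}$$

In case (b), use $|1-t\nu_l|\le1+\delta\nu_l$ and $\sum\nu_l\le\ln(1/\epsilon)$. These give $|\psi_j|\le\epsilon^{-\delta}$. The last two terms of (3.8) are then at most $C(\ln n)^{3/2}n^{\delta-(1-\beta)/2}=o(1)$.

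In case (a), we have $\nu_l\le C/l$ for all $l$, and $\nu_l\ge c/l$ for $l\ge\sqrt n$. Moreover,

$$|1-t\nu|^2=1+\nu(|\zeta|^2-1)-\nu(1-\nu)|t|^2\le\exp\bigl(3\delta\nu-\nu(1-\nu)|t|^2\bigr).$$

Since $\delta\sum\nu_l\le C$, formula (3.7) gives $|\psi_j|\le C$. By (3.3), the indices $j>\sqrt n$ therefore contribute $o(1)$ to (3.8). For $j\le\sqrt n$, split (3.7) at $k=n^{3/4}$ to obtain

$$|t\psi_j|\le Cn^{-1/4}+C|t|e^{-c|t|^2\ln n}\le C/\sqrt{\ln n}.$$

Finally, (3.3) gives $\sum_j\eta_{j-1}\nu_j\le C\ln\ln n$. So these indices contribute $O(\ln\ln n/\sqrt{\ln n})=o(1)$.

*Step 3: the powers of $T$.* We have

$$G(\zeta)(I-\zeta V)^{-1}=I-Z_\zeta-\zeta Z_\zeta V(I-\zeta V)^{-1}.$$

By Steps 1 and 2, the right side has an inverse of norm at most $C$ throughout the disc.

Let $x^{(k)}=T(\alpha^*)^kx$ with $\|x\|\le1$, and put $\hat g=\sum_{k\ge1}\zeta^{k-1}g^{(k)}$. Lemma 3.1 gives $G(\zeta)\hat g=(Z_U+V)g^{(0)}$. Thus $\hat g$ extends analytically to the closed disc, where it equals $(I-\zeta V)^{-1}f$ with $\|f\|\le C$.

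In the notation of Step 2, the generating function of $x_j^{(k)}$, for $j\ge2$, is $f_j+\zeta y_j+y_1-y_j$. In both cases $|y_j|\le|\psi_j|/\epsilon\le C\epsilon^{-2}$. Cauchy's estimate now gives $|x_j^{(k)}|\le C\epsilon^{-2}(1+\delta)^{-k}$. The same bound follows for $x_1^{(k)}=\sum_ju_jx_j^{(k-1)}$. This proves (a) and (b).

For (c), $P(\alpha)A$ is a $Z$-matrix with diagonal $1-o(1)$, off-diagonal entries $O(1/n)$ and row sums at most $2\epsilon$. Forward substitution gives $\|(\widetilde D-\gamma\widetilde L)^{-1}\|\le C$. The nonnegative matrix $T_{\gamma,\omega}(\alpha)$ therefore satisfies $T_{\gamma,\omega}(\alpha)\mathbf 1\ge(1-C\epsilon)\mathbf 1$, which proves (c). □

*Remark 3.4.* Given $v$, formula (1.4) takes one pass through the matrix. If the row sums are equal, as for a discounted Markov chain, then $v=\mathbf 1$. The theorem is asymptotic, and its proof does not give a practical threshold for $n$.

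## 4. Optimal Parameters for $H$-Matrices

We now fix the numbering and ask for the optimal spectral radius. Put $m=n-1$.

**Theorem 4.1.** *Let $A$ have no zero in its first row or column. Suppose that its principal minors on the sets $\{1,k,k+1,\dots,n\}$, $2\le k\le n$, are nonzero, as they are for every nonsingular $H$-matrix.*

*(a) The infimum of $\rho(T(\alpha))$ over $\alpha\in\mathbb C^m$ is zero.*

*(b) Suppose also that all principal minors of $H=E\widehat A^{-1}$ are nonzero, which holds for almost every $A$. Then exactly $m!$ vectors $\alpha\in\mathbb C^m$, counted with multiplicity, satisfy $T(\alpha)^n=0$.*

*(c) Some real $\alpha$ satisfies $\rho(T(\alpha))<1$.*

*Proof.* Let $\mu_1,\dots,\mu_m$ be the eigenvalues of

$$M\widehat A^{-1}=\operatorname{tril}(B)\widehat A^{-1}-\operatorname{diag}(s_2,\dots,s_n)H.$$

If they are nonzero, (2.2) shows that $T$ has the eigenvalues $0$ and $1-1/\mu_k$.

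The $k$th elementary symmetric function $c_k(s)$ of the $\mu$'s is affine in each $s_i$ and has total degree at most $k$. Its part of degree $k$ is

$$(-1)^k\sum_{|I|=k}\det H[I]\prod_{i\in I}s_i. \tag{4.1}$$

Since $E$ is triangular, each leading principal minor of $H$ is a nonzero multiple of the corresponding minor of $\widehat A^{-1}$. These are nonzero by the hypothesis and Jacobi's formula for complementary minors.

(a) In the graded lexicographic order, the leading monomial of $c_k$ is $s_2\cdots s_{k+1}$. Distinct monomials in $c_1,\dots,c_m$ thus have distinct leading monomials, so the $c_k$ are algebraically independent. The image of $s\mapsto(c_1,\dots,c_m)$ therefore contains a nonempty Zariski open set and is dense in $\mathbb C^m$. Hence all the $\mu_k$ can be brought arbitrarily close to $1$.

(b) The forms (4.1) have no common zero $s\ne0$, as one sees by taking $k$ to be the size of the support of $s$. By Bézout's theorem, the equations $c_k(s)=\binom mk$ have exactly $m!$ solutions.

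Any nonsingular $H$ can occur: take $\widehat A=H^{-1}E$ and choose the first column so that $A$ has unit diagonal. The additional hypothesis therefore excludes only a proper algebraic subset.

(c) Take $s_{k+1}=\pm R^{m+1-k}$. Choose the signs successively so that $c_k\sim d_kR^{m+(m-1)+\dots+(m+1-k)}$ with $d_k>0$ as $R\to\infty$, and put $d_0=1$.

Substitute $\mu=R^{m+1-k}\xi$ in the characteristic polynomial and divide by the largest power of $R$. The limit is $\pm\xi^{m-k}(d_{k-1}\xi-d_k)$. So the eigenvalues satisfy $\mu_k\sim(d_k/d_{k-1})R^{m+1-k}$. For large $R$ they have real part above $1/2$, which means $|1-1/\mu_k|<1$. □

Part (c) also applies to $Z$-matrices for which the original iteration diverges, provided they meet the hypotheses.

To attain zero with real weights, we start from a singular matrix. Let $A_0$ be real of rank $n-1$, with $a_{11}=1$ and null vector $v$. Put $\bar v=(v_2,\dots,v_n)^T$, and suppose that $E\bar v$ has no zero entry. There is then a unique $s^*$ with $M\bar v=0$. For a singular $M$-matrix with no zero entry, it is given by (1.4).

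At $s=s^*$, the pencil $Q(\zeta)=\zeta\widehat A_0+tM$ annihilates $\bar v$. Hence

$$\operatorname{adj}Q(\zeta)=\bar v\,y(\zeta)^T,$$

where $y_2,\dots,y_n$ are polynomials of degree less than $m$. Call $A_0$ *regular* if these polynomials are linearly independent.

**Lemma 4.2.** *If $A_0$ is regular, there is a real analytic function $s(A)$ near $A_0$, with $s(A_0)=s^*$, for which $T^n=0$ whenever $A$ is nonsingular.*

*Proof.* The quotient $\Psi(A,s)=(\chi(\zeta)-\det A)/t$ lies in the $m$-dimensional space of polynomials of degree less than $m$. It vanishes at $(A_0,s^*)$. Differentiating the determinant there gives

$$\partial\Psi/\partial s_i=-(E\bar v)_i\,y_i.$$

These derivatives form a basis, so the implicit function theorem solves $\Psi=0$ for $s$. Lemma 2.1 completes the proof. □

**Theorem 4.3.** *Fix $n\ge3$.*

*(a) Almost every stochastic matrix $W_0$ with zero diagonal has the following property. Every nonsingular $A$ sufficiently close to $I-W_0$ admits positive weights $\alpha(A)$ with $T(\alpha(A))^n=0$. As $A\to I-W_0$, these tend to the weights (1.4) of $I-W_0$.*

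*(b) For almost every real $A$ with unit diagonal, there are real $\alpha$ and $p$ for which the Gauss–Seidel matrix of $(P(\alpha)+pe_ne_{n-1}^T)A$ is nilpotent.*

*Proof.* We first exhibit regular matrices. Let $A_0$ have first row $(1,-1/m,\dots,-1/m)$ and first column $e_1$. In its trailing block $B$, let row $2$ be $(1,-1,0,\dots,0)$. Let rows $3,\dots,n-1$ be tridiagonal with entries $(-\frac12,1,-\frac12)$. Let row $n$ be any row with sum zero and $b_{nn}\ne0$.

Then $v=\mathbf 1$. At $s^*$ we have $M_{ii}=1-1/(2(i-1))$ for $2<i<n$, and $M_{nn}=b_{nn}$. All these numbers are nonzero.

For $2\le j<n$, the vector $Q(\zeta)\mathbf 1_{>j}$ vanishes in the positions $i<j$. Its entry $j$ is $\zeta b_{j,j+1}$, and its entry $j+1$ equals $M_{j+1,j+1}$ at $\zeta=0$. Thus $Q$ has rank $m-1$ for $\zeta\ne0$, and $y\ne0$. From $y^TQ=0$ we obtain

$$\zeta b_{j,j+1}y_j=-\sum_{i>j}y_i\,(Q\mathbf 1_{>j})_i.$$

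It follows that $y_n\ne0$. By downward induction, the order of vanishing of $y_j$ at $\zeta=0$ is one less than that of $y_{j+1}$. The orders are distinct, so $A_0$ is regular.

(a) Matrices with unit diagonal and zero row sums form an affine space, and those of the form $I-W_0$ contain an open subset of it. On this space, the determinant of the coefficients of $y_2,\dots,y_n$ is a rational function. Our example with $b_{nn}=1$ shows that it is not identically zero. So almost every $I-W_0$ is regular and has no zero entry. Apply Lemma 4.2 and recall that $\alpha_i^*\ge1$.

(b) Let $A_h$ be $A$ with its last row replaced by row $n-1$ plus $h$ times row $n$. Regularity of $A_0$ is the nonvanishing of a rational function of the first $n-1$ rows. Our example, with its last two rows equal, shows that this holds almost everywhere.

Since $\det A_h=h\det A$, Lemma 4.2 applies to $A_h$ for small $h\ne0$. Dividing the last preconditioned equation by $h$ does not change the iteration, and gives the stated form with $p=1/h$. □

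## 5. Complexity of Selecting the Parameters

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial systems. It contains NP. We use two known facts.

- Real solvability of a system of quadratic equations with integer coefficients is $\exists\mathbb R$-complete [16].
- Solvability of equations $\xi_i+\xi_j+\xi_k=1$ together with $\xi_i^2=\xi_i$ for all $i$ is NP-complete. This is one-in-three satisfiability without negations [17].

**Lemma 5.1.** *Let $F=\sum c_e\zeta^e$ have degree at most $n$ and at most $\nu\le n$ nonzero terms. If $F$ has no zero in $|\zeta|<1+\delta$, where $0<\delta\le1$, then*

$$|c_e|\le n^{3(\nu+1)/\delta}(1+\delta)^{-e}|F(1)|.$$

*Proof.* If $F$ has degree $d$ and zeros $\zeta_k$, then $d-\zeta F'/F=\sum_k(1-\zeta/\zeta_k)^{-1}$ has positive real part in the disc. So $F-\zeta F'/d$ has no zero there; this is Laguerre's theorem. The operation removes the highest term, keeps $c_0$, and multiplies every other coefficient by at least $1/n$.

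Repeat it until the term of degree $e$ is the highest. The product of the zeros then shows that $|c_e|(1+\delta)^e\le n^\nu|c_0|$.

Thus $\ln(n^{\nu+1}|c_0|/|F|)$ is nonnegative and harmonic in the disc. By Harnack's inequality, its value at $1$ is at most $3/\delta$ times its value at $0$. This gives $n^{\nu+1}|c_0|\le n^{3(\nu+1)/\delta}|F(1)|$, and the lemma follows. □

**Theorem 5.2.** *Let the input $A$ be a rational, irreducible, strictly row diagonally dominant $M$-matrix with unit diagonal and no zero in its first column.*

*(a) Deciding whether $\rho(T(\alpha))=0$ for some real $\alpha$ is $\exists\mathbb R$-complete.*

*(b) It is NP-hard to distinguish between the following cases:*

- *(i) $\rho(T(\alpha))=0$ for some $\alpha\ge0$ for which $P(\alpha)A$ is strictly row diagonally dominant;*
- *(ii) $\rho(T(\alpha))>1-n^{-1/3}$ for every complex $\alpha$ for which $T(\alpha)$ is defined.*

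*Proof.* The problem in (a) belongs to $\exists\mathbb R$: introduce unknowns for $\alpha$, $\widetilde D^{-1}$ and $T,T^2,\dots,T^n$. Both hardness statements come from one construction.

Let $f_1,\dots,f_h$ be integer polynomials of degree at most two in $\xi_1,\dots,\xi_r$. Write $\xi_{\le g}=\xi_1+\dots+\xi_g$. There are integer linear forms $\phi_k$ with

$$f_k(\xi)=\phi_k\bigl(1,(\xi_i),(\xi_i\xi_{\le g})\bigr).$$

Put $J=r+r^2+h$, $N=(r+h+1)^{20}$, $D=(J+1)N$ and $R=r+r^3$. Let $\Lambda$ be $3$ plus twice the largest modulus of a coefficient of the $\phi_k$.

*Step 1: the pattern of $W$.* The indices, in order, are:

1. the index $1$, then $\mathsf d_1,\dots,\mathsf d_{D+1}$, then $\mathsf z_0$;
2. indices $\mathsf p_0$, $\mathsf p_i$ and $\mathsf p_{ig}$, for $1\le i,g\le r$;
3. for $g=1,\dots,r$ in turn, $\mathsf z_g$ followed by $\mathsf q_{1g},\dots,\mathsf q_{rg}$;
4. a last index $\mathsf d_0$.

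Call the indices in groups 2 and 3 *inner*. With $n$ the total number of indices, set

$$\eta=n^{-4},\qquad\kappa=\frac{\eta}{R\Lambda},\qquad\mu=\frac{2^{-D}\eta}{10n}.$$

Step 2 will specify polynomials $\beta_1$ and $\beta_j$, for inner $j$, of degree at most $D$. The nonzero entries of $W$ are as follows, with $0\le k\le D$:

- $w(1,j)=1/4$ for $j=\mathsf z_0,\dots,\mathsf z_r,\mathsf d_0$;
- $w(\mathsf z_0,1)=1$, and $w(j,1)=\mu$ for every $j$ after $\mathsf z_0$;
- $w(\mathsf z_g,\mathsf p_g)=\kappa$ for $g\ge1$, and $w(\mathsf d_k,\mathsf d_{k+1})=1$;
- $w(\mathsf d_{k+1},1)$ is the coefficient of $\zeta^k$ in $\beta_1$;
- $w(\mathsf d_k,j)$ is the coefficient of $\zeta^k$ in $\beta_j$, for inner $j$.

In (2.1), the parameters at $\mathsf d_1,\dots,\mathsf d_{D+1}$ have no effect. Denote $s_j/4$ by $\tau_g$, $p_\nu$, $q_{ig}$ and $\tau$ at the indices $\mathsf z_g$, $\mathsf p_\nu$, $\mathsf q_{ig}$ and $\mathsf d_0$, respectively.

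Set $x_1=1$ and $y_g=x(\mathsf z_0)+\dots+x(\mathsf z_g)$. Solving rows $2,\dots,n$ of (2.1) in rational functions gives

$$\begin{aligned}y_0&=1/(1-\tau_0t),& x(\mathsf p_\nu)&=\mu+tp_\nu y_0,\\ x(\mathsf z_g)&=\mu(1+\kappa)+t(\kappa p_gy_0+\tau_gy_g),& x(\mathsf q_{ig})&=\mu+tq_{ig}y_g.\end{aligned} \tag{5.1}$$

At $t=0$, the function $y_g$ equals $\ell_g=1+g\mu(1+\kappa)$. These rows are triangular after a permutation, so

$$\chi=\Pi\Bigl[1-\tau t-\frac\zeta4(y_r+\Omega)\Bigr],\qquad\Pi=\prod_{g=0}^r(1-\tau_gt),\qquad\Omega=\mu+\beta_1+\sum_{j\text{ inner}}\beta_jx_j. \tag{5.2}$$

*Step 2: the polynomials $\beta_j$.* Put $\bar p=R^{-1}\sum_\nu p_\nu$, summing over group 2. List the following $J$ expressions as $\Gamma_1,\dots,\Gamma_J$:

$$\tau_gy_g,\qquad q_{ig}y_g-(\ell_gp_i+\kappa tp_{ig})y_0,\qquad\phi_k\bigl(\bar p,(p_i),(p_{ig})\bigr)y_0, \tag{5.3}$$

where $1\le i,g\le r$ and $1\le k\le h$. Also put $\Gamma_{J+1}=\bar py_0-1$ and $\Phi=\sum_{k=0}^{D-1}(1+2^{-k})\zeta^k$.

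For inner $j$, write $x_j=x_j^0+t\psi_j$ as in (5.1). Thus $p_\nu y_0=\psi(\mathsf p_\nu)$, $q_{ig}y_g=\psi(\mathsf q_{ig})$ and $\tau_gy_g=\psi(\mathsf z_g)-\kappa\psi(\mathsf p_g)$. These substitutions define polynomials $\beta_j$, independent of the parameters, such that

$$\sum_j\beta_j\psi_j=\eta\Phi\bar py_0-\kappa p_{\le r}y_0+\kappa\sum_{k=1}^J\zeta^{kN}\Gamma_k,$$

where $p_{\le g}=p_1+\dots+p_g$.

In group 3, each $\beta_j$ is a monomial $\kappa\zeta^{kN}$. In group 2, $\beta_j$ differs from $\eta\Phi/R$ by a polynomial of degree less than $D$, whose coefficients have modulus less than $\kappa\Lambda=\eta/R$. So every $\beta_j$ is nonzero and has its coefficients in $[0,3\eta]$.

Finally, put

$$\beta_1=\eta(3-t\Phi)-\mu-\sum_j\beta_jx_j^0.$$

The coefficients of $3-t\Phi$ in degrees $0,\dots,D$ are at least $2^{-D}$, and $x_j^0\le2\mu$. So those of $\beta_1$ are positive. Thus $W$ is nonnegative and irreducible, and $A$ has no zero in its first column. Moreover,

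$$\Omega=3\eta+\eta t\Phi\,\Gamma_{J+1}-\kappa tp_{\le r}y_0+\kappa t\sum_{k=1}^J\zeta^{kN}\Gamma_k. \tag{5.4}$$

*Step 3: diagonal dominance.* Define $v>0$ by $v_1=1$ and by prescribing $(Av)_j$ for $j\ne1$. Take $8n$ at the $\mathsf p$ and $\mathsf q$ indices, $5/2$ at $\mathsf d_0$, and $\eta$ elsewhere.

A unit increase of $(Av)_j$ raises $4\sum_ku_kv_k$ by at most $3\eta n$, $1$ and $2$ in these three cases. Hence

$$4\sum_ku_kv_k\le\ell_r+3\eta+24\eta n^3+\tfrac52+2\eta n<4.$$

So $Av>0$. The reduction outputs $\operatorname{diag}(v)^{-1}A\operatorname{diag}(v)$, which is a strictly diagonally dominant $M$-matrix. It is computable in polynomial time and has the same $\chi$ for each $\alpha$.

*Step 4: exact solutions.* Suppose that $f(\xi)=0$. Take $\tau_g=0$ for all $g$, $p_i=q_{ig}=\xi_i$ and $p_{ig}=\xi_i\xi_{\le g}$. Choose $p_0$ so that $\bar p=1$, and set the ineffective parameters to zero.

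Then $y_g=\ell_g+\kappa t\xi_{\le g}$, every $\Gamma_k$ vanishes, and $y_r+\Omega=\ell_r+3\eta$. With $\tau=(\ell_r+3\eta)/4$ we obtain $\chi=1-\tau$. So $T$ is nilpotent.

For the converse, use the identity

$$(1+t)t\Phi=1+3t-\zeta^D(1+t+2^{1-D}t).$$

By induction from (5.1), each $\Pi y_g$ is a polynomial of degree at most $r$. Therefore (5.2) and (5.4) give

$$F:=(2-\zeta)\chi=\sum_{k=0}^{J+1}\zeta^{kN}F_k,\qquad\deg F_k\le r+4<N, \tag{5.5}$$

where

$$F_k=-\tfrac\kappa4\zeta t(1+t)\Pi\Gamma_k\quad(1\le k\le J),\qquad F_{J+1}=\tfrac\eta4\zeta(1+t+2^{1-D}t)\Pi\Gamma_{J+1}.$$

If $\chi$ is constant, all the $\Gamma_k$ vanish. This forces $\bar p=1$ and $\tau_g=0$ for all $g$. It then forces $q_{ig}=p_i$ and $p_{ig}=p_ip_{\le g}$, and finally $f(p_1,\dots,p_r)=0$. This proves (a).

*Step 5: the gap.* Apply the construction to one-in-three satisfiability. If there is a solution, the parameters of Step 4 satisfy $0\le2s_j\le(Av)_j$. After the similarity, the first row has absolute sum less than $2$. Adding $s_j$ times that row to row $j$ therefore preserves strict dominance. This is case (i).

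Now suppose that some complex $\alpha$ gives $\rho(T(\alpha))\le1-\delta$, where $\delta=n^{-1/3}$. We show that the instance is satisfiable, and may assume that it is large.

The polynomial $F$ has no zero in $|\zeta|<1+\delta$, and $0<F(1)<1$. With $L=r+h+1$, it has $O(L^3)$ terms, while $N=L^{20}$ and $n=O(L^{22})$. By Lemma 5.1, every coefficient of $F_1,\dots,F_{J+1}$ has modulus at most $e^{-\sqrt n}$.

Call a quantity *negligible* if its modulus is at most $n^{O(1)}e^{-\sqrt n}$. Since $\kappa,\eta\ge n^{-O(1)}$, the value and first derivative of each $\Pi\Gamma_k$ at $t=0$ are negligible. The values show that the following are negligible:

$$\tau_g\ (g\ge1),\qquad q_{ig}-p_i,\qquad\bar p-1,\qquad\phi_k\bigl(\bar p,(p_i),(p_{ig})\bigr).$$

The derivative of $\Pi\Gamma_{J+1}=(\bar p-1+\tau_0t)\prod_{g\ge1}(1-\tau_gt)$ then shows that $\tau_0$ is negligible. Hence so is the derivative of every $\Gamma_k$ at $t=0$.

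The derivative of $y_g$ there is $\kappa p_{\le g}+\sum_{j\le g}\tau_j\ell_j$. Put $X=\max_{1\le i\le r}|p_i|$. Differentiating the second expression in (5.3) shows that $p_{ig}-p_ip_{\le g}$ is a negligible multiple of $1+X$. The same is then true of each $f_k(p_1,\dots,p_r)$.

The equations $\xi_i^2=\xi_i$ now force $X\le2$, and put every $p_i$ within $1/10$ of $0$ or $1$. Rounding satisfies all the linear equations. Thus an unsatisfiable instance gives case (ii). □

*Remark 5.3.* The inequality $0\le2s_j\le(Av)_j$ also places the weights of case (i) in the convergence range of [1, Lemma 4.1], with test vector $v$. So the problem remains NP-hard within that range. The constructed matrices have zeros in their first row, and Theorem 4.1 does not apply to them.

## 6. Examples

*Example 6.1.* Let all off-diagonal entries of $A$ equal $-c$, where $0<c<1/(n-1)$. Formula (1.4) gives

$$\alpha_i^*=\frac{n-i+1}{1-(n-i)c}.$$

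Here $z_{ij}=0$ for $j<i$. By Lemma 3.1, the map $g\mapsto g'$ is strictly upper triangular. Hence $T(\alpha^*)^n=0$, and (1.4) is exactly optimal for every $n$ and $c$.

For instance, $n=3$ and $c=1/3$ give $\alpha^*=(3,1)$. The errors satisfy $x_2'=(2x_3-x_2)/3$ and $x_3'=x_2'/2$, so both vanish after the second sweep.

*Example 6.2.* Real weights cannot replace complex ones in Theorem 4.1(a). Consider the nonsingular $M$-matrix

$$A_0=\begin{bmatrix}1&-1&-1&-1\\0&1&-\frac12&0\\0&0&1&-\frac12\\0&-1&0&1\end{bmatrix}.$$

With $(s_2,s_3,s_4)=(x,y,z)$, formula (2.2) gives

$$4\chi=3-(4x+6y+7z-2)t+(4xy+6xz+6yz+2y+4z-1)t^2-z(2x+1)(2y+1)t^3.$$

If $\chi$ is constant, then $z=0$, $y=-\frac12$ or $x=-\frac12$. The other two equations reduce, respectively, to

$$6y^2-4y+1=0,\qquad7z^2-8z+3=0,\qquad7z^2-5z+1=0.$$

None has a real root.

Suppose that $A_k\to A_0$ and that real parameters $s^{(k)}$ give spectral radii tending to zero. By Lemma 2.1, the corresponding polynomials $\chi$ tend to a constant. The coefficient of $t^j$ has degree at most $j$ in $s$. At $A_0$, the leading forms are multiples of $4x+6y+7z$, $4xy+6xz+6yz$ and $xyz$, which have no common nonzero root. So the $s^{(k)}$ are bounded, and any limit point is a real solution of the equations above. This is impossible.

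The optimal spectral radius over real weights is therefore bounded away from zero near $A_0$. That neighborhood includes nonsingular $M$-matrices with no zero entry, for which the complex infimum is zero.
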